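# The Cost of Local *l*-Diversity in Repeated Categorical Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the local *l*-diversity procedure of Nayak and Zhai (2019), a respondent reports a random set of $l$ out of $k$ categories that contains the true one. When $k$ is large, two such reports nearly always reveal the true category. We consider randomized response designs under which no $t$ independent reports raise any category's probability above $1/l$, for an intruder with a uniform prior. For $l\ge2$ and $k\ge 2l+t$, we prove that the least possible added variance has order $lt+t^2/\log^2(2+t/l)$. When $k$ is unrestricted, the optimum is asymptotic to $elt$ if $t\to\infty$ and $t/l\to0$, and to $t^2/\log^2(t/l)$ if $t/l\to\infty$. Designs that report a set of equally plausible categories attain the first value. They miss the second by a factor of order $\log^2(t/l)$. For $t=2$, a Hadamard matrix of order $4l$, when one exists, gives a design within $5/4$ of the optimum.

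**Key words and Phrases:** Composition; Hadamard matrix; intersection attack; minimaxity; negative survey; randomized response.

## 1. Introduction

A person is often asked the same sensitive question more than once, by different agencies or in different surveys. If each answer is masked independently, an intruder who links the answers may learn much more than any one of them reveals. A survey planner should therefore know how many answers a privacy assurance can withstand, and how much accuracy must be given up to increase that number.

Nayak and Zhai (2019) proposed a local version of the *l*-diversity criterion of Machanavajjhala et al. (2007). Each respondent reports the true category together with $l-1$ others, drawn at random from the remaining $k-1$. An intruder without prior knowledge then guesses correctly with probability $1/l$. The randomization adds
$$\frac{(k-1)(l-1)}{k-l}\tag{1.1}$$
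to the normalized squared error risk. This stays bounded as $k$ grows, which is the procedure's main advantage over local differential privacy. Related procedures are the negative surveys of Esponda (2006), the pair and list methods of Lagerås and Lindholm (2018), and the subset privacy of Wang and Ding (2021).

That assurance concerns one report. Two reports from the same person share $(l-1)^2/(k-1)$ false categories on average, so for large $k$ their intersection is almost always the true category alone. This is a local form of the intersection attack of Ganta et al. (2008). For published tables, Xiao and Tao (2007) coordinate successive releases to prevent such inferences, and Rameshwar and Tandon (2025) prove a composition theorem for a relaxation of *l*-diversity. In data collection, the usual remedy is to store one masked value and reuse it, as in RAPPOR (Erlingsson et al., 2014). That requires a permanent record that is available in every survey. We are not aware of earlier results on the best accuracy attainable under local *l*-diversity without such a record.

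In this paper, we require the bound $1/l$ to hold after any $t$ independent reports from one design. Our contributions are of two kinds. (1) We prove lower bounds on the added variance, for every $k$ and without any symmetry assumption. (2) We construct designs that match these bounds in order whenever $k\ge2l+t$. For suitable $k$, they also match the leading constants when $t$ is large and $t/l$ is either small or large. In the latter case, truthful reporting of a set of equally plausible categories is not optimal even in order.

Section 2 defines the privacy criterion and the measure of data utility. Section 3 gives the lower bounds. In Section 4, we describe the designs and state the main result, Theorem 4.2. Section 5 has some concluding remarks, and the longer proofs are in the appendix.

## 2. A Brief Review and a Criterion for Repeated Responses

### 2.1. Added Variance

Let $X$ take the values $1,\dots,k$ with unknown probability vector $\pi$. A randomized response (RR) design is an $m\times k$ matrix $P=((p_{zx}))$, where $p_{zx}$ is the probability of the report $Z=z$ given $X=x$. We assume that $P$ has no zero row and has rank $k$, so that $\pi$ is identifiable. We write $P_y$ and $E_y$ for probability and expectation when the true category is $y$.

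A survey obtains one report from each of $n$ randomly sampled respondents. A linear unbiased estimator $\hat\pi$ is the sample mean of a function $f(Z)=(f_1(Z),\dots,f_k(Z))'$ satisfying
$$E_yf_x=1\{x=y\}\quad\text{for all }x,y.\tag{2.1}$$
Its normalized risk is
$$nE\|\hat\pi-\pi\|_2^2=\sum_y\pi_y\big(E_y\|f\|_2^2-1\big)+\sum_y\pi_y(1-\pi_y).$$
The last sum is the sampling variance. So we define the *added variance* of $P$ as
$$V(P)=\min_f\max_y\big(E_y\|f\|_2^2-1\big),$$
where $f$ ranges over the solutions of (2.1).

Lower bounds on $V(P)$ also apply to nonlinear estimators. Let $D_\lambda$ be the diagonal matrix formed from $\lambda=P\pi$. By the minimax theorem and Lemma 6.1 of Nayak and Zhai (2019), $V(P)+1$ is the supremum of $\mathrm{tr}(P'D_\lambda^{-1}P)^{-1}$ over positive $\pi$. The information bound at $\pi$ is this trace minus $\|\pi\|_2^2$. Hence, by the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), the normalized minimax risk over all estimators lies asymptotically, as $n\to\infty$, between $V(P)$ and $V(P)+1$.

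### 2.2. Local *l*-Diversity under Repetition

Throughout, $l\ge2$ and $t\ge1$ are integers and logarithms are natural.

**Definition 2.1.** *A design $P$ is $(l,t)$-diverse if, for all reports $z_1,\dots,z_t$, not necessarily distinct, and all categories $x$,*
$$l\prod_{i=1}^tp_{z_ix}\le\sum_{y=1}^k\prod_{i=1}^tp_{z_iy}.$$

Thus, under a uniform prior, no posterior probability exceeds $1/l$ after $t$ independent reports of the same true value.

**Definition 2.2.** *A subset design is a design in which the nonzero entries of each row are equal.*

These are essentially the conditional designs of Wang and Ding (2021). A report is identified with the set of categories that can produce it. A subset design is $(l,t)$-diverse if and only if the intersection of any $t$ of its sets is empty or has at least $l$ elements.

Let $P_{k,s}$ be the design of Nayak and Zhai with set size $s<k$. The categories omitted from $t$ of its sets can number exactly $\min\{t(k-s),k-1\}$, and never more than $t(k-s)$. So $P_{k,s}$ is $(l,t)$-diverse if and only if
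$$t(k-s)\le k-l.\tag{2.2}$$
Its added variance, which is (1.1) with $s$ in place of $l$, is then at least $(k-1)(t-1)$. Simply enlarging the sets therefore brings back the dependence on $k$.

## 3. Limits on Data Utility

In this section $P$ is $(l,t)$-diverse and $f$ attains $V(P)$. Let
$$W=V(P)+1,\qquad\sigma_{xy}=E_yf_x^2,\qquad R_x=\sum_y\sigma_{xy}.$$
Then
$$\sigma_{xx}\ge1\quad\text{and}\quad\sum_x\sigma_{xy}\le W\ \text{ for every }y.\tag{3.1}$$

Let $\mathcal C_j$ be the set of vectors $w$ with $w_y=E_yH(Z_1,\dots,Z_j)$ for some function $H\ge0$ of $j$ independent reports. These sets are closed convex cones that increase with $j$. The cone $\mathcal C_1$ contains the rows of $P$ and the vector of ones. Multiplying functions of separate reports shows that the coordinatewise product of a vector in $\mathcal C_i$ and a vector in $\mathcal C_j$ lies in $\mathcal C_{i+j}$. Multiplying the inequality in Definition 2.1 by $H$ and summing gives
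$$(l-1)w_x\le\sum_{y\ne x}w_y\qquad\text{for all }w\in\mathcal C_t\text{ and all }x.\tag{3.2}$$

### 3.1. Bounds for a Given Number of Reports

For $j\ge2$, let $c_j=j^j/(j-1)^{j-1}$. Thus $c_2=4$, $c_j\ge j$, and $c_j/j\to e$.

**Theorem 3.1.** *Let $P$ be $(l,t)$-diverse.*

*(a) $V(P)\ge t(l-1)$.*

*(b) If $t\ge2$, then $V(P)\ge4\sqrt{\lfloor t/2\rfloor\lceil t/2\rceil}\,(l-1)$.*

*(c) If $P$ is a subset design, then $V(P)\ge c_j(l+t-j-1)$ for $2\le j\le t$.*

*Proof.* By (3.1), some $x$ satisfies $\sum_{y\ne x}\sigma_{xy}\le V(P)$. Fix it.

(a) Let $H$ be the square of the mean of $f_x(Z_1),\dots,f_x(Z_t)$. Then $E_xH\ge1$, and $E_yH=\sigma_{xy}/t$ for $y\ne x$. Apply (3.2).

(b) Let $\bar f$ be the mean of $f_x$ over $j$ reports. Then $E_x\bar f_+\ge1$, and for $y\ne x$,
$$E_y\bar f_+=\tfrac12E_y|\bar f|\le\tfrac12\sqrt{\sigma_{xy}/j}.$$
Apply (3.2) to the product of two such positive parts, based on $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ separate reports.

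(c) First take $j=t$. Since $E_x(f_x)_+\ge1$, there is a $\theta\ge0$ such that $u=(f_x-\theta)_+$ has $E_xu=1$. Then $v=f_x-u$ satisfies $v\le\theta$ and $E_xv=0$.

For $y\ne x$, let $B$ be the collection of reported sets that contain both $x$ and $y$. The distributions $P_x$ and $P_y$ agree on $B$. Put $Q=P_y(B)$ and $a=E_y[u1_B]$. We have $Q<1$, because the columns of $P$ are distinct. We claim that
$$a^2\le Q(1-Q)\sigma_{xy}.\tag{3.3}$$
We may assume $Q>0$. Now
$$E_y[v1_B]=E_x[v1_B]=-E_x[v1_{B^c}]\ge-\theta(1-Q).$$
As $E_yf_x=0$, this gives $-E_y[f_x1_{B^c}]\ge a-\theta(1-Q)$. By the Cauchy–Schwarz inequality,
$$E_y[f_x^21_{B^c}]\ge\frac{(a-\theta(1-Q))_+^2}{1-Q}\ge\frac{a^2}{1-Q}-2\theta a.$$
Also $f_x^2\ge u^2+2\theta u$, so $E_y[f_x^21_B]\ge a^2/Q+2\theta a$. Adding the two bounds proves (3.3).

Let $H=u(Z_1)u(Z_2)$ if all $t$ reported sets contain $x$, and $H=0$ otherwise. Then $E_xH=1$, and for $y\ne x$,
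$$E_yH=a^2Q^{t-2}\le Q^{t-1}(1-Q)\sigma_{xy}\le\sigma_{xy}/c_t.$$
So (3.2) gives $V(P)\ge c_t(l-1)$.

For $j<t$, it suffices to show that $P$ is $(l+1,t-1)$-diverse and to iterate. Let $T$ be a nonempty intersection of $t-1$ reported sets, so that $|T|\ge l\ge2$. Any two categories in $T$ have different columns, so some reported set contains exactly one of them. Its intersection with $T$ is a nonempty proper subset of $T$, and has at least $l$ elements. Hence $|T|\ge l+1$. □

### 3.2. Sharp Bounds for Many Reports

Part (c) uses the fact that two columns of a subset design agree wherever both are positive. In a general design, a report that weakens one false category may strengthen another. The next theorem shows that the constant $e$ persists nevertheless.

**Theorem 3.2.** *For each $\epsilon>0$ there is a $t_0$, depending only on $\epsilon$, such that every $(l,t)$-diverse design with $t\ge t_0$ has $V(P)\ge(e-\epsilon)\,t(l-1)$.*

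When $t$ is much larger than $l$, the cost grows faster than linearly in $t$.

**Theorem 3.3.** *For each $\epsilon>0$ there is a $\kappa_0$, depending only on $\epsilon$, such that every $(l,t)$-diverse design with $t/l\ge\kappa_0$ has*
$$V(P)\ge(1-\epsilon)\frac{t^2}{\log^2(t/l)}.$$

Both theorems are proved in the appendix.

## 4. Designs That Attain the Bounds

### 4.1. The Randomization Mechanisms

Suppose the categories are divided into fixed groups, each with its own $(l,t)$-diverse design. A respondent names the true category's group and applies that group's design. The combined design is $(l,t)$-diverse, and it is a subset design if all its parts are. Setting $f_x=0$ on reports from other groups shows that its added variance is at most the largest among the groups. Randomizing within small domains is a familiar device (Chaytor and Wang, 2010). It allows us to work with one group of $K$ categories and then extend the result to every multiple of $K$.

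**Hadamard lists.** Let $t=2$, and suppose that a Hadamard matrix of order $K=4l$ exists. Normalize its first row to be all ones. Each other row splits the categories into two halves. The respondent picks one of these $4l-1$ rows at random and reports the half containing the true category. Two halves meet in $0$, $l$ or $2l$ categories, so this subset design is $(l,2)$-diverse.

A given false category is reported with probability $(2l-1)/(4l-1)$. So (2.1) holds with $f_x=1$ on the reported half and $f_x=-(2l-1)/(2l)$ off it. This gives
$$V(P)\le4l-3+\frac1{2l}.\tag{4.1}$$
The design is an instance of the list method of Lagerås and Lindholm (2018). Under local differential privacy, Hadamard matrices and block designs have been used to shorten reports (Acharya et al., 2019; Park et al., 2024).

**Exclusion lists.** For larger $t$, we prepare a family of lists such that no $t$ of them cover many more categories than $t$ random lists would. The respondent reports a random list that does not contain the true category. The appendix gives the construction and proves the following.

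**Theorem 4.1.** *Fix $p\in(0,1)$ and $\epsilon>0$, and let $b=\lceil pt\rceil$. If $l/b$ exceeds a constant depending only on $p$ and $\epsilon$, then for some number of categories there is an $(l,t)$-diverse subset design with*
$$V(P)\le(1+\epsilon)\,\frac{l\,(b-p)^2}{b\,p\,(1-p)^{1+1/p}}.$$

**Damped negative surveys.** In a negative survey, the respondent names one false category. We also allow the true category to be named, with reduced probability. For $K>l$, put
$$\theta=\Big(\frac{l-1}{K-1}\Big)^{(K-1)/t}.$$
The respondent names the true category with probability $\theta/(K-1+\theta)$, and each other category with probability $1/(K-1+\theta)$.

If $y$ is named $n_y$ times in $t$ reports, its likelihood is proportional to $\theta^{n_y}$. By convexity,
$$\sum_{y\ne x}\theta^{n_y}\ge(K-1)\theta^{t/(K-1)}=l-1\ge(l-1)\theta^{n_x}.$$
So the design is $(l,t)$-diverse. The functions
$$f_x(z)=\frac{1-(K-1+\theta)1\{z=x\}}{1-\theta}$$
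satisfy (2.1), and
$$\|f\|_2^2=\frac{K-1+(K-2+\theta)^2}{(1-\theta)^2}\le\frac{K^2}{(1-\theta)^2}.\tag{4.2}$$
Since $1/(1-\theta)\le1+1/\log(1/\theta)$, we obtain
$$\sqrt{V(P)+1}\le K+\frac K{K-1}\cdot\frac t{\log\{(K-1)/(l-1)\}}.\tag{4.3}$$

### 4.2. The Optimal Added Variance

Let $V^*(l,t)$ be the infimum of $V(P)$ over all $(l,t)$-diverse designs, with any number of categories. Let $V^*_{\rm sub}(l,t)$ be the same infimum over subset designs.

**Theorem 4.2.**

*(a) For all $l\ge2$, $t\ge1$ and $k\ge2l+t$, the infimum of $V(P)$ over $(l,t)$-diverse designs on $k$ categories is within absolute constant factors of*
$$lt+\frac{t^2}{\log^2(2+t/l)}.$$
*Over subset designs, it is within absolute constant factors of $lt+t^2$.*

*(b) If $t\to\infty$ and $t/l\to0$, then $V^*(l,t)\sim V^*_{\rm sub}(l,t)\sim elt$.*

*(c) If $t/l\to\infty$, then $V^*(l,t)\sim t^2/\log^2(t/l)$, whereas*
$$e/4-o(1)\le V^*_{\rm sub}(l,t)/t^2\le1+o(1).$$

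*(d) For fixed $t\ge2$ and $l\to\infty$, $V^*_{\rm sub}(l,t)\sim c_tl$. Also $V^*(l,2)\sim4l$. If a Hadamard matrix of order $4l$ exists, then*
$$4l-4\le V^*(l,2)\le4l-3+1/(2l).$$

*Proof.* (a) The general lower bound follows from Theorem 3.1(a) when $t/l$ is bounded, and from that result together with Theorem 3.3 when $t/l$ is large. For subset designs, use Theorem 3.1(c) with $j=\lceil t/2\rceil$ if $t\ge3$, and Theorem 3.1(a) otherwise.

For the upper bounds, note that any $k\ge K_0$ is a sum of integers in $[K_0,2K_0)$. If $t<l$, take $K_0=2l$ and use $P_{K,K-d}$ with $d=\lfloor l/t\rfloor$ in each group. Condition (2.2) holds, and the added variance is at most $K^2/d\le32lt$.

If $t\ge l$, taking $K_0=l+t$ and $P_{K,K-1}$ gives a subset design with added variance at most $16t^2$. Alternatively, take $K_0=\lceil2\sqrt{lt}\rceil\le l+t$ and damped negative surveys. Then $(K-1)/(l-1)\ge2\sqrt{t/l}$, and (4.3) gives the stated order.

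(b) Theorem 3.2 gives the lower bound. For fixed $p$, the bound in Theorem 4.1 is asymptotic to $(1+\epsilon)lt(1-p)^{-1-1/p}$. Let $\epsilon$ and $p$ tend to zero.

(c) For $V^*$, combine Theorem 3.3 with (4.3), taking $K=1+\lceil t/\log^2(t/l)\rceil$. For $V^*_{\rm sub}$, combine Theorem 3.1(c), taking $j=\lceil t/2\rceil$, with the design $P_{l+t,\,l+t-1}$.

(d) With $p=1/t$, the bound in Theorem 4.1 is $(1+\epsilon)c_tl$. The assertions now follow from Theorem 3.1(b), Theorem 3.1(c) with $j=t$, and (4.1). □

### 4.3. A Numerical Comparison

Table 1 takes $k=200$ and $l=5$, for which (1.1) equals 4.08. The enlarged design is the best $P_{200,s}$ satisfying (2.2). For $t=2$ we use Hadamard lists in groups of 20. For $t=100$ we use damped negative surveys in groups of 40, evaluated by the equality in (4.2).

| $t$ | Enlarged $P_{200,s}$ | Design of Section 4.1 | Lower bound for subset designs |
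|---|---|---|---|
| 2 | 209.3 | 17.1 | 16 |
| 100 | 39402 | 4371 | 7279 |

Table 1: Added variance of $(5,t)$-diverse designs on 200 categories.

The last column is Theorem 3.1(c) with $j=2$ and $j=52$. At $t=100$, the damped survey already has smaller added variance than every $(5,100)$-diverse subset design.

## 5. Discussion

Local *l*-diversity can be made to withstand repeated collection at a cost that does not grow with the number of categories. For large $l$, guarding against a second report multiplies the least added variance by about four. Guarding against $t$ reports, with $1\ll t\ll l$, multiplies it by about $et$. When $t\gg l$, it is better for a report to cast doubt on a category than to rule it out.

Like the assurance of Nayak and Zhai (2019), Definition 2.1 does not protect against an intruder with strong prior knowledge. It also assumes that all $t$ reports come from the same design.

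Three leading constants remain undetermined. For $t$ proportional to $l$, we have only the order. For subset designs with $t\gg l$, our bounds differ by the factor $4/e$. For fixed $t\ge3$ and large $l$, we have not shown that $c_t$ is optimal among general designs, although Theorem 3.1(b) limits any improvement to a factor of $e/2$.

## 6. Appendix

In Parts A to C we use the notation of Section 3. Products and inequalities of vectors are coordinatewise, and
$$\|w\|_*=\sum_y(1+R_y/W)\,|w_y|.$$

### A. Two Lemmas

**Lemma 6.1.** *Let $0<\beta<1$, $1\le\nu<t$ and $w\in\mathcal C_{t-\nu}$. For every $x$,*
$$(l-1)w_x\le\sum_{y\ne x}w_y\,\phi(\sigma_{xy}),\qquad\text{where}\quad\phi(\sigma)=\exp\Big\{-\nu\beta+\frac{\nu\beta^2\sigma}{4(1-\beta)}\Big\}.$$

*Proof.* Let $v_y=E_y(1-\beta+\beta f_x)_+$. Then $v\in\mathcal C_1$ and $v_x\ge1$. The inequality $a_+\le(a+c)^2/(4c)$, with $c=1-\beta$, gives
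$$v_y\le1-\beta+\frac{\beta^2\sigma_{xy}}{4(1-\beta)}\qquad(y\ne x).$$
Apply (3.2) to $wv^\nu\in\mathcal C_t$. □

**Lemma 6.2.** *Let $t\ge2$ and $\omega=W/\{t(l-1)\}$. There is an $h\in\mathcal C_1$ with*
$$\|h\|_*\le2W\quad\text{and}\quad\|h\|_\infty\ge\frac t{8\log(4\omega)}.$$

*Proof.* By Theorem 3.1(a), $\omega\ge1$. By (3.1), $\sum_yR_y\le kW$, and hence
$$\sum_x\sum_y\sigma_{xy}(1+R_y/W)\le2kW.$$
So, for some $x$, the vector $h=(\sigma_{xy})_y\in\mathcal C_1$ has $\|h\|_*\le2W$. Let $s=\|h\|_\infty\ge1$.

The squared mean of $f_x$ over $\lceil t/2\rceil$ reports gives a $w\in\mathcal C_{\lceil t/2\rceil}$ with $w_x\ge1$ and $w_y\le2h_y/t$ for $y\ne x$. Apply Lemma 6.1 with $\nu=\lfloor t/2\rfloor\ge t/3$ and $\beta=1/(2s)$. Then $\phi(\sigma_{xy})\le e^{-3\nu\beta/4}\le e^{-t/(8s)}$, so
$$l-1\le(4W/t)\,e^{-t/(8s)}.$$
Solving for $s$ completes the proof. □

### B. Proof of Theorem 3.2

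The idea is to spend a negligible fraction of the reports on isolating a group of categories $y$ over which $\sigma_{xy}$ is nearly constant. Lemma 6.1 is then applied to the remaining reports.

Consider any sequence of designs with $t\to\infty$. We may assume that $t(l-1)\le W\le3t(l-1)$. The letter $C$ denotes absolute constants.

*Step 1: isolating the group.* For $1\le j\le t$, let
$$\Psi(j)=\min\{\|w\|_*:\ w\in\mathcal C_j,\ \|w\|_\infty=1\}.$$
This is nonincreasing in $j$. By (3.2) and Lemma 6.2,
$$l\le\Psi(j)\le48(l-1)\log12\le120\,l.$$
Let $I$ be the number of terms in the sequence $1,2,4,\dots$ that do not exceed $\sqrt t$. Over these values of $j$, the ratios $\Psi(2j)/\Psi(j)$ have product at least $1/120$. So, for some $j\le\sqrt t$,
$$\Psi(2j)\ge(1-\eta)\Psi(j),\qquad\eta=1-120^{-1/I}\to0.$$
Let $w$ attain $\Psi=\Psi(j)$. Since $w^2\in\mathcal C_{2j}$ and $\|w^2\|_\infty=1$,
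$$\|w(1-w)\|_*=\Psi-\|w^2\|_*\le\eta\Psi.\tag{6.1}$$

*Step 2: near constancy.* For any $x$, let $g=(\sigma_{xy})_y\in\mathcal C_1$, $M_x=\|g\|_\infty$ and $m_x=\|wg\|_\infty$. By (3.2), $m_x\le M_x\le R_x/l$. Since $wg\in\mathcal C_{2j}$, we have $\|wg\|_*\ge(1-\eta)m_x\Psi$. On the other hand,
$$wg=w(wg)+w(1-w)g\le m_xw+M_xw(1-w).$$
Using $|a|=2a_+-a$ and (6.1), we get $\|wg-m_xw\|_*\le2\eta M_x\Psi+\eta m_x\Psi$. Therefore
$$\sum_yw_y|\sigma_{xy}-m_x|\le C\eta R_x.\tag{6.2}$$

*Step 3: choosing $x$.* Let $K=\sum_yw_y$, so that $l\le K\le\Psi\le120l$. Draw $x$ with probability $w_x/K$. Then $ER_x\le W\Psi/K\le CW$, and $E(1-w_x)\le C\eta$ by (6.1). By (6.2) and (3.1),
$$E[Km_x]\le\frac1K\sum_yw_y\sum_xw_x\sigma_{xy}+C\eta W\le(1+C\eta)W.$$
Fix a small $\delta>0$. Averaging shows that some $x$ satisfies
$$\frac{Km_x}W+\frac{\delta R_x}W+\frac{1-w_x}{\sqrt\eta}\le1+C\delta+o(1).$$
All three terms are nonnegative. So, with implied constants depending on $\delta$,
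$$Km_x/W\le1+C\delta+o(1),\qquad w_x\to1,\qquad R_x=O(lt),\qquad M_x=O(t).$$

*Step 4: the remaining reports.* Apply Lemma 6.1 with $\nu=t-j$ and $\beta=2K/W=O(1/t)$. On $[0,M_x]$, the derivative of $\phi$ is $O(1/t)$. By (6.2),
$$(l-1)w_x\le K\phi(m_x)+O(\eta l).$$
Put $u=tK/W$, which is bounded. Then $\log\phi(m_x)\le-2u+(1+C\delta)u+o(1)$. Consequently,
$$(1-o(1))(l-1)\le\frac Wt\,u\,e^{-(1-C\delta)u}\le\frac W{et(1-C\delta)}.$$
Since $\delta$ is arbitrary and $V(P)=W-1$, the theorem follows. □

### C. Proof of Theorem 3.3

Consider any sequence of designs with $\kappa=t/l\to\infty$. We may assume $W\le t^2$, so that $\omega\le2\kappa$. Take $h$ from Lemma 6.2 and let $s=\|h\|_\infty$. Fix $\tau\in(0,1/4)$, and define
$$T=\{y:h_y\ge\tau s\},\qquad N=\frac{16\,t\log(8\kappa)}\tau,\qquad r=\Big(\frac N{l-1}\Big)^{1/t},\qquad G=N^{1/t}\sqrt W.$$
Then $N^{1/t}\to1$ and $r-1\sim(\log\kappa)/t$. We will show that, for large $\kappa$,
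$$(r-1)G\ge1-\frac2{\log\{1/(4\tau)\}}.\tag{6.3}$$
This proves the theorem, because $\tau$ is arbitrary.

*Step 1: the set $T$.* Lemma 6.2 gives $\|h\|_*\le2W\le\tau sN$. It follows that
$$|T|\le N,\qquad\sum_{x\in T}R_x\le NW,\qquad\Big(\sum_{y\notin T}h_y^t\Big)^{1/t}\le\tau sN^{1/t}\le2\tau s.\tag{6.4}$$

*Step 2: duality.* Let $t'=t/(t-1)$. If $w\in\mathcal C_1$, then $w^t\in\mathcal C_t$. So, by (3.2), the convex set
$$\{(w_y)_{y\ne x}:\ w\in\mathcal C_1,\ w_x=1\}$$
is disjoint from the open $\ell_t$ ball of radius $(l-1)^{1/t}$ about the origin. A separating hyperplane gives numbers $a_{xy}$, with $a_{xx}=0$, such that
$$\Big(\sum_y|a_{xy}|^{t'}\Big)^{1/t'}\le(l-1)^{-1/t},\qquad w_x\le\sum_ya_{xy}w_y\ \text{ for all }w\in\mathcal C_1.\tag{6.5}$$
Taking absolute values, we may assume $a_{xy}\ge0$.

Let $A=((a_{xy}))_{x,y\in T}$, and let $\xi_x=(\sum_{y\notin T}a_{xy}^{t'})^{1/t'}$ for $x\in T$. Apply Hölder's inequality to the $|T|$ numbers $\xi_x$ and $a_{xy}$, $y\in T\setminus\{x\}$. This gives
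$$A\mathbf 1+\xi\le r\mathbf 1.\tag{6.6}$$

*Step 3: powers of $A$ retain mass.* Let a subscript $T$ denote restriction to $T$. By (6.4), (6.5) and Hölder's inequality, $h_T\le Ah_T+2\tau s\,\xi$. By (6.6) and $r\ge1$,
$$\sum_{j=0}^{i-1}A^j\xi\le\sum_{j=0}^{i-1}r^{i-1-j}A^j(r\mathbf 1-A\mathbf 1)=r^i\mathbf 1-A^i\mathbf 1\le r^i\mathbf 1.$$
Iterating the bound on $h_T$ therefore gives $h_T\le sA^i\mathbf 1+2\tau sr^i\mathbf 1$. Choose $x_0\in T$ with $h_{x_0}=s$. Then
$$(A^i\mathbf 1)_{x_0}\ge\tfrac12\qquad\text{for }0\le i\le\frac{\log\{1/(4\tau)\}}{\log r}.\tag{6.7}$$

*Step 4: using unbiasedness.* Let $F(z)=\max_{x\in T}|f_x(z)|$ and $g_y=E_yF$. Then $g_y^2\le\sum_{x\in T}\sigma_{xy}\le W$. By (6.4), $\sum_yg_y^2\le NW$. Hence $\|g\|_t\le G$.

The rows of $P$ lie in $\mathcal C_1$, so (6.5) shows that
$$\mu_x(z)=\sum_ya_{xy}p_{zy}-p_{zx}\ge0.$$
By (2.1), $\sum_zf_x(z)\mu_x(z)=-1$. Thus, for $x\in T$,
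$$1\le\sum_zF(z)\mu_x(z)=\sum_ya_{xy}g_y-g_x\le(Ag_T)_x+G\xi_x-g_x.$$
Let $v=G\mathbf 1-g_T$ and $\gamma=1-(r-1)G$. Then $0\le v\le G\mathbf 1$, and the last display and (6.6) give $v\ge\gamma\mathbf 1+Av$.

If $\gamma\le0$, then (6.3) holds. Otherwise, iteration and (6.7) give
$$G\ge v_{x_0}\ge\gamma\sum_{i\ge0}(A^i\mathbf 1)_{x_0}\ge\frac{\gamma\log\{1/(4\tau)\}}{2\log r}.$$
In this case $G\log r\le G(r-1)<1$. So $\gamma\le2/\log\{1/(4\tau)\}$, which is (6.3). □

### D. Proof of Theorem 4.1

*The lists.* Fix a small $\eta>0$. For every sufficiently large prime $q$, we claim that there is a set $D\subset\mathbb F_q$ with two properties:

1. Its size $d$ satisfies $|d/q-p|\le\eta$.
2. For every $j\ge0$, any $j$ sets of the form $uD+v$, with $u\ne0$, leave at least $q\{(1-p)^j-\eta\}$ points uncovered.

Only $j\le J$ needs checking, where $(1-p)^J\le\eta$. Include each point in $D$ independently with probability $p$. For $j$ given maps, each point is uncovered with probability at least $(1-p)^j$. Changing the membership of one point changes the uncovered count by at most $J$. By the bounded differences inequality (McDiarmid, 1989), that count falls $\eta q$ below its mean with probability at most $\exp(-2\eta^2q/J^2)$. There are at most $Jq^{2J}$ choices of maps, and $d/q\to p$ in probability. This proves the claim.

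Let $q$ be the smallest prime with
$$bq\{(1-p)^{1/p}-\eta\}\ge l.$$
As $l/b\to\infty$, we have $q\to\infty$ and the ratio of the two sides tends to one. Arrange $K=bq$ categories in $b$ blocks, each a copy of $\mathbb F_q$. In each block, form the $q(q-1)$ lists $uD+v$, counted with multiplicity.

The affine maps act sharply 2-transitively. So each category is on $(q-1)d$ lists, and two categories in one block are together on $d(d-1)$ lists. The respondent reports one of the $(q-1)(K-d)$ lists that omit the true category, chosen uniformly. This is a subset design, whose sets are the complements of the lists.

*Privacy.* Suppose that $t_i$ of $t$ reported lists lie in block $i$. By convexity and $t/b\le1/p$, the number of categories on none of the lists is at least
$$q\sum_{i=1}^b\{(1-p)^{t_i}-\eta\}\ge bq\{(1-p)^{t/b}-\eta\}\ge l.$$

*Estimation.* Let $f_x=\{1+(K-d)\psi_x\}/d$, where
$$\psi_x=\begin{cases}-1&\text{if }x\text{ is on the reported list,}\\[2pt] (d-1)/(q-d)&\text{if }x\text{ is elsewhere in that list's block,}\\[2pt] 0&\text{otherwise.}\end{cases}$$
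Consider the sum of $\psi_x$ over the lists that omit $y$. There are three cases.

- If $y=x$, it is $(q-1)(d-1)$.
- If $y\ne x$ is in the same block, it is $-d(q-d)+(q-d-1)(d-1)=-(q-1)$.
- If $y$ is in another block, it is $-(q-1)d+(q-1)(d-1)=-(q-1)$.

Dividing by $(q-1)(K-d)$ verifies (2.1).

On the list, in the rest of its block, and elsewhere, $|f_x|$ is at most $(K-d)/d$, $(K-d)/(q-d)$ and $1/d$, respectively. With $\rho=d/q$, we obtain
$$\|f\|_2^2\le\frac{q(b-\rho)^2}{\rho(1-\rho)}+\frac b{q\rho^2}.$$
Since $b-\rho\ge b(1-\rho)$, the second term is negligible relative to the first as $q\to\infty$, uniformly in $b\ge1$. Taking $\eta$ small and then $l/b$ large gives the stated bound. □
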